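# Auxiliary Variables of Higher Order Submodular Functions as Monotone Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Higher order submodular functions are often minimized by adding auxiliary variables and computing a minimum cut. Ramalingam, Russell, Ladický and Torr observed that the optimal state of an auxiliary variable is a monotonic Boolean function of the original variables. We ask which monotonic Boolean functions can be obtained from a small energy, and whether higher order terms help. For sums of submodular terms, the answer is exactly the functions with small monotone circuits. The circuit size is polynomial in the total size of the tables of the terms, whatever their real values. Consequently the minimizers of every such sum are reproduced by a single graph cut of polynomial size, even when no graph cut can reproduce its costs. This covers all submodular polynomials of order at most three, and we show that it fails at order four. There is a fourth order submodular polynomial with $n$ original variables and one auxiliary variable whose state needs circuits, and therefore graph cuts, of size $2^{2^{\Omega((\log n)^{1/8})}}$. In particular, fourth order submodular functions have no efficient decomposition into submodular terms, even with additional variables.

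**Keywords:** submodular functions, auxiliary variables, monotonic Boolean functions, monotone circuits, max-flow/mincut

## 1 Introduction

Submodular functions serve as energies in computer vision and machine learning, where they are usually sums of terms with a few variables each. Second order energies can be minimized by a max-flow computation [13]. Higher order ones are brought into that form with the help of auxiliary variables (AVs). One may ask such a transformation to preserve the costs, or only the minimizers. This paper concerns the second requirement.

**Preserving costs:** Billionnet and Minoux [5] transformed every cubic submodular function into a quadratic one. Živný, Cohen and Jeavons [23] proved that this is impossible for some functions of four variables. Ramalingam et al. [17] showed that two AVs suffice for a function of four variables whenever a transformation exists. They also bounded the number of AVs in general by the Dedekind number. That bound rests on the fact that the state of each AV is a monotonic Boolean function (MBF) of the original variables; see also Topkis [21].

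**Preserving minimizers:** If the signs of the coefficients are unrestricted, the minimizer of a quadratic function can evaluate any Boolean circuit [22]. The number of AVs needed for this has been studied for Ising machines [16]. On the submodular side, Goldschlager, Shaw and Staples [12] encoded monotone circuits in flow networks. For the reverse direction, the closest result we know is due to Beimel and Weinreb [2]. They gave monotone circuits of polynomial size for threshold functions with arbitrary nonnegative weights. These are the states that occur in quadratic submodular functions with a single AV.

**Notations:** Let $\mathbb B=\{0,1\}$. The original variables are $\mathbf x\in\mathbb B^n$, and the AVs are indexed by $V=\{1,\dots,m\}$. We identify a labeling with the set of variables equal to 1. The bracket $[\cdot]$ is 1 if the enclosed statement holds and 0 otherwise. For a vector $t$ we write $t(S)=\sum_{v\in S}t_v$. Logarithms are to base 2.

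**Definition 1.** A function $f$ is *submodular* if $f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$ for all $S,T$. Following [17], $\mathcal F^k$ is the class of submodular polynomials of order (degree) at most $k$, in any number of variables. The subclass $\mathcal F^k_2$ consists of those obtained from a function in $\mathcal F^2$ by minimizing over AVs.

**Definition 2.** Let $h(\mathbf x,S)$, $S\subseteq V$, be submodular. The minimizers of $h(\mathbf x,\cdot)$ are closed under intersection, so there is a least one, $Z_h(\mathbf x)$. The *state* of the AV $v$ is the MBF $\mathbf x\mapsto[v\in Z_h(\mathbf x)]$.

**Definition 3.** A *decomposition* of $h$ is an expression $h=\sum_e h_e$, where each $h_e$ is a real submodular function of $k_e$ of the variables. Its *size* is $N=n+m+\sum_e2^{k_e}$.

### 1.1 Problem statement and main contributions

The Dedekind bound counts every MBF as a possible state. We ask how large an energy must be for a given MBF to occur as a state.

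**Characterization of the states:** If $h$ has a decomposition of size $N$, then $Z_h$ has a monotone circuit of size $N^{O(1)}$ (Theorem 2). The converse is easy (Theorem 1). This extends the result of [2] to any number of interacting AVs and to terms of any order. It also turns every monotone circuit lower bound into a lower bound on the number of AVs.

**Transformation of higher order terms:** Every such $h$ can be replaced by a function in $\mathcal F^2$ with $N^{O(1)}$ AVs that gives the same minimizer for every $\mathbf x$ (Corollary 1). The obstruction of [23] therefore concerns only the costs.

**Fourth order functions:** One AV in a function of $\mathcal F^4$ can have a state with no monotone circuit of quasi-polynomial size (Theorem 3). Four is the least order at which the polynomial bound fails.

### 1.2 Limitations of current approaches

**Interacting AVs:** The circuits of [2] can be composed, so they also handle feed-forward networks of threshold gates. AVs, however, influence each other in both directions, and a group of them may switch although no single member would. Max-flow algorithms deal with this through residual capacities, which are not monotone in $\mathbf x$.

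**Decomposition of submodular functions:** Every function in $\mathcal F^3$ is a sum of submodular terms with three variables each [5]. The decomposition of fourth order functions is left open in [17], where the hardness of recognizing them [10] is given as evidence against it. Corollary 3 gives an unconditional lower bound. It allows additional variables and terms of any order.

## 2 Preliminaries

A *monotone circuit* is built from binary AND and OR gates and the constants 0 and 1. Its size is the number of gates. An integer $a$ from a bounded range is given *in unary* by the wires $[a\ge l]$, one for each $l$ in the range.

**Fact 1 (Beimel and Weinreb [2]).** For all reals $w_1,\dots,w_p\ge0$ and $\vartheta$, the function $[\sum_iw_iy_i\ge\vartheta]$ has a monotone circuit of size $p^{O(1)}$. The bound does not depend on the weights.

In particular, numbers in unary can be added by monotone circuits of polynomial size.

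**Fact 2.** Let $\Omega\subseteq\mathbb B^p$ and let $\psi:\Omega\to\mathbb R$ be nondecreasing. Then $\psi$ is a constant plus a nonnegative combination of at most $2^p$ functions $[\psi\ge a]$. Each of these is computed on $\Omega$ by a monotone DNF with at most $2^p$ terms.

Indeed, let $a$ run through the values of $\psi$, and use one term for each point with $\psi\ge a$.

**Fact 3 (robust sunflowers [1,18,3]).** There is a constant $c_1$ with the following property. Let $0<\rho,\epsilon\le\frac12$ and $\ell\geq1$, and let $Y$ contain each element independently with probability $\rho$. Every family of more than $(c_1\log(\ell/\epsilon)/\rho)^\ell$ sets of size $\ell$ has a subfamily $\mathcal S$ with $|\mathcal S|\ge2$ such that, for $K=\bigcap\mathcal S$,
$$\Pr[\,T\setminus K\subseteq Y\text{ for some }T\in\mathcal S\,]\ge1-\epsilon .$$

## 3 Transforming decomposable functions to $\mathcal F^2$

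### 3.1 Gates as auxiliary variables

The first step uses geometrically decreasing weights, as in [12].

**Theorem 1.** *For every monotone circuit with $s$ gates there is an integer-valued $q\in\mathcal F^2$ with $s$ AVs whose unique minimizer, for each $\mathbf x$, consists of the values of the gates.*

*Proof.* Number the gates in topological order. Let $a_g,b_g$ be the variables or constants that feed gate $g$. Put $\vartheta_g=1$ for an OR gate and $\vartheta_g=3$ for an AND gate, and let
$$q=\sum_{g=1}^s5^{s-g}z_g(\vartheta_g-2a_g-2b_g).$$
All bilinear coefficients are nonpositive. Each bracket is odd, and is negative exactly when the gate should output 1. In an incorrect labeling, flip the first incorrect $z_g$. Its own term falls by at least $5^{s-g}$, while the later terms rise by at most $4\sum_{g'>g}5^{s-g'}<5^{s-g}$. ∎

We prove the converse in three steps. We first treat functions with small derivatives, then functions that vary little on a given lattice, and finally arbitrary coefficients.

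### 3.2 Functions with small derivatives

For $v\notin S$, the *gain* of a function $G$ is $\gamma_v(S)=G(S)-G(S\cup\{v\})$. If $G$ is submodular, the gain is nondecreasing in $S$. The following procedure combines Edmonds' greedy vectors [9] with labels that only increase, as in push-relabel algorithms [11]. It stores no flow.

**Lemma 1.** *Let $\Omega\subseteq\mathbb B^p$. For $\omega\in\Omega$, let $G_\omega:2^V\to\mathbb Z$ be submodular with gains in $[-B,B]$. Suppose that for each $v$ a monotone circuit of size at most $s$ computes $\gamma_v(S)$ in unary from $(\omega,S)$, for all $\omega\in\Omega$ and $S\not\ni v$. Then a monotone circuit of size $(s+m+B)^{O(1)}$ computes the least minimizer of $G_\omega$ for all $\omega\in\Omega$.*

*Proof.* Replace $G=G_\omega$ by $(m+1)G(S)+|S|$ and enlarge $B$ accordingly. The required set is now the unique minimizer. Put $R=2Bm^2+1$ and $L=2(m+1)mR$.

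Given labels $\pi\in\{0,\dots,L\}^V$ and $r\in\{1,\dots,R\}$, order $V$ by decreasing value of $\pi_v+rv$, breaking ties by index. Let $S_{r,v}$ be the set of elements that precede $v$, and put
$$g_v=\sum_{r=1}^R\gamma_v(S_{r,v}).$$
For any $T\subseteq V$ we have $\gamma_v(S_{r,v})\ge\gamma_v(S_{r,v}\cap T)$. The right side telescopes over $v\in T$, so
$$g(T)\ge R\,\big(G(\emptyset)-G(T)\big).\tag{1}$$
Equality holds if $T$ is an initial segment of all $R$ orders.

Raising labels other than $\pi_v$ cannot decrease $g_v$. Raising $\pi_v$ by one changes the relative order of $v$ and a given $u$ for at most one $r$, since the numbers $r(u-v)$ are distinct. It therefore decreases $g_v$ by at most $2Bm$.

Start with $\pi=0$. In each round, raise by one all labels with $g_v>0$ and $\pi_v<L$. After $mL$ rounds nothing moves, and
$$\pi_v<L\ \Rightarrow\ g_v\le0,\qquad \pi_v>0\ \Rightarrow\ g_v\ge-2Bm .$$
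The second implication follows by considering the last round in which $\pi_v$ was raised.

Divide $\{0,\dots,L-1\}$ into $2(m+1)$ intervals of length $mR$. Take an interval that contains no label, and let $S$ be the set of elements with labels above it. Then $S$ is an initial segment of every order. By (1), for every $T$,
$$R\,\big(G(S)-G(T)\big)\le g(T\setminus S)-g(S\setminus T)\le2Bm^2<R .$$
Since $G$ is integer-valued, $S$ is the minimizer. There is such an interval in each half of the range, so the minimizer equals $\{v:\pi_v\ge L/2\}$.

To implement a round, keep the labels in unary. Let $g_v^{(l)}$ be $g_v$ with $\pi_v$ replaced by the constant $l$. Membership of $u$ in $S_{r,v}$ is then a constant or one of the wires of $\pi_u$. Hence $g_v^{(l)}$ is computed by the given circuits and Fact 1. The new wire $[\pi_v\ge l+1]$ is
$$[\pi_v\ge l+1]\vee\big([\pi_v\ge l]\wedge[g_v^{(l)}>0]\big).\qquad∎$$

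### 3.3 Minimization over a lattice

A *lattice* is a nonempty family $\mathcal L\subseteq2^V$ closed under union and intersection. Let $P$ and $U$ be its least and greatest members. A set *separates* $u$ from $w$ if it contains $u$ but not $w$.

**Definition 4.** The *code* of $\mathcal L$ consists of the following bits, for $u,w\in V$:
$$\alpha_{uw}=[u\in U\text{ and no member separates }u\text{ from }w],$$
$$\beta_{uw}=[w\in P\text{ or some member separates }u\text{ from }w].$$
In particular $\alpha_{uu}=[u\in U]$ and $\beta_{ww}=[w\in P]$.

**Lemma 2.** *Let $h$ be integer-valued with a decomposition of size $N$, and let $B$ be a positive integer. There is a monotone circuit of size $(NB)^{O(1)}$ whose inputs are $\mathbf x$, bits $(\alpha,\beta)$, and $t\in\{-B,\dots,B\}^V$ in unary, with the following property. If $(\alpha,\beta)$ is the code of a lattice $\mathcal L$ on which $h(\mathbf x,\cdot)$ varies by at most $B$, then the output is the least minimizer of $h(\mathbf x,S)-t(S)$ over $S\in\mathcal L$.*

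*Proof.* We extend the objective to $2^V$ by a standard construction [20] and apply Lemma 1. Put $M=2B+1$, and let $\bar S$ be the smallest member of $\mathcal L$ containing $S\cap U$. Define
$$G(S)=h(\mathbf x,\bar S)+M|\bar S|-M|S|+(m+1)M|S\setminus U|-t(S).$$
On $\mathcal L$, the function $h(\mathbf x,\cdot)+M|\cdot|$ is increasing and submodular. We have $\overline{S\cup T}=\bar S\cup\bar T$ and $\overline{S\cap T}\subseteq\bar S\cap\bar T$, so $G$ is submodular. Also $G(S)-G(\bar S)\ge(M-B)|S\triangle\bar S|$. Thus all minimizers of $G$ lie in $\mathcal L$, where $G=h-t$.

It remains to compute the gains. Fix $v\notin S$. If $v\in U$, put
$$D=\overline{S\cup\{v\}}\setminus\bar S,\qquad d=|D|,\qquad\delta=h(\mathbf x,\bar S)-h(\mathbf x,\bar S\cup D).$$
If $v\notin U$, put $d=m+1$ and $\delta=0$. In both cases
$$\gamma_v(S)=t_v+M+(\delta-Md),\qquad|\delta|\le B .$$
The code gives the wires
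$$[w\in\bar S]=\beta_{ww}\vee\bigvee_u\big([u\in S]\wedge\alpha_{uw}\big),\qquad y_w=[w\in\bar S]\vee\beta_{vw}.$$
If $v\in U$, then $y_w=[w\notin D]$. So for $0\le d_0\le m$ we can compute
$$[d\le d_0]=\alpha_{vv}\wedge\Big[\sum_wy_w\ge m-d_0\Big].$$

Next consider only inputs with $d=d_0\le m$. On these inputs, Berkowitz's pseudo-complement [4]
$$y'_w=\Big[\sum_{u\ne w}y_u\ge m-d_0\Big]$$
equals $[w\in D]$. The contribution $h_e(\mathbf x,\bar S)-h_e(\mathbf x,\bar S\cup D)$ of one term to $\delta$ is determined by the wires $x_i$, $[w\in\bar S]$, $y_w$, $y'_w$ of its own variables. There are at most $3k_e$ such wires.

The contribution is nondecreasing in these wires. Indeed, $y_w$ and $y'_w$ are complementary, so two comparable patterns give the same $D$ on the variables of $h_e$, and submodularity of $h_e$ applies. By Facts 2 and 1, for each $\delta_0$ there is a monotone circuit $\Theta_{d_0,\delta_0}$ of size $N^{O(1)}$ that equals $[\delta\ge\delta_0]$ whenever $d=d_0$. For $d_0\notin\{0,\dots,m\}$ a constant has this property.

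Finally, every integer can be written as $\delta_0-Md_0$ with $|\delta_0|\le B$, and
$$[\delta-Md\ge\delta_0-Md_0]=[d\le d_0-1]\vee\big([d\le d_0]\wedge\Theta_{d_0,\delta_0}\big).$$
This gives the gains in unary. ∎

### 3.4 Arbitrary coefficients

As in scaling algorithms [14,15], a coarse version of $h$ confines the minimizers of a finer version to a lattice. The code of that lattice need not be monotone in $\mathbf x$. We therefore compute lower bounds on the codes of several lattices, in such a way that at least one bound is exact.

**Theorem 2.** *If $h$ has a decomposition of size $N$, then $Z_h$ is computed by a monotone circuit of size $N^{O(1)}$. The exponent is an absolute constant.*

*Proof.*

**Integer tables.** Add a small positive unary term for each AV and multiply by a large constant. This gives
$$h(\mathbf x,S)\ge h(\mathbf x,Z_h(\mathbf x))+1\qquad\text{for all }\mathbf x\text{ and }S\ne Z_h(\mathbf x).$$
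The size at most triples, and we call it $N$ again. These inequalities, together with submodularity of the terms, form a feasible linear system in at most $N$ table entries. Its coefficients lie in $\{0,\pm1\}$ and its right-hand sides in $\{0,1\}$. Take a basic solution and clear its denominator. By Cramer's rule, we may assume that all entries are integers of absolute value at most $N!$.

**Scales.** Let $J$ be least with $8^J\ge N\cdot N!$. Put $h^0=h$. For $1\le j\le J$, obtain $h^j$ by replacing each term $h_e(y)$ with
$$\lfloor h_e(y)/8^j\rfloor-\sum_{i<i'}y_iy_{i'}.$$
The second differences of the rounded table are at most 1, so the new term is submodular. Also $0\le h/8^j-h^j\le N$.

Fix $\mathbf x$ and define the *excess* $\varepsilon_j(S)=h^j(\mathbf x,S)-\min_Th^j(\mathbf x,T)$. Then $|\varepsilon_j-\varepsilon_0/8^j|\le N$, which gives
$$\varepsilon_{j+1}\le\varepsilon_j/8+2N,\qquad\varepsilon_j\le8\varepsilon_{j+1}+9N,\qquad\varepsilon_J\le N+2.\tag{2}$$
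Set
$$A=3N,\qquad K_0=8m^2A,\qquad B=16m^2K_0+9N .$$
Let $P_j$ and $U_j$ be the intersection and the union of all sets with $\varepsilon_j\le A$. Let $\mathcal B_j=\{S:P_j\subseteq S\subseteq U_j\}$. By (2), $\varepsilon_j(S)\le A+1$ implies $\varepsilon_{j+1}(S)\le A$. In particular $\mathcal B_j\subseteq\mathcal B_{j+1}$.

For each integer $K\in[K_0,2K_0]$, let $\mathcal L_{j,K}$ be the lattice generated by the sets in $\mathcal B_j$ with $\varepsilon_j\le K$. Its least and greatest members are $P_j$ and $U_j$. Some member separates $u$ from $w$ if and only if some generator does. Hence every member is a union of at most $m$ intersections of at most $m$ generators. By submodularity, the excess of a union or an intersection is at most the sum of the two excesses. Therefore
$$\varepsilon_j\le m^2K\quad\text{on }\mathcal L_{j,K}.\tag{3}$$

For $j=J,J-1,\dots,1$ we construct wires with the following property.

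> $(*_j)$ For each $K$ there are wires $(\tilde\alpha,\tilde\beta)$ that are bitwise at most the code of $\mathcal L_{j,K}$. For each $\mathbf x$, they equal the code for at least one $K$.

For $j=J$ all these lattices equal $2^V$, so constants suffice. Now assume $(*_{j+1})$.

**A subroutine.** Let $t\in\{-2B,\dots,2B\}^V$ be available in unary, and let $Z$ be the least minimizer of $h^j(\mathbf x,S)-t(S)$ over $2^V$. We claim that $Z$ can be computed, provided that $Z\in\mathcal B_{j+1}$ and $\varepsilon_j(Z)\le5K_0$.

By (2), $\varepsilon_{j+1}(Z)\le K_0$, so $Z$ belongs to every $\mathcal L_{j+1,K}$. By (2) and (3), $h^j$ varies by at most $B$ on each of these lattices. For each $K$, feed the wires of $(*_{j+1})$ into the circuit of Lemma 2 for $h^j$, with bound $2B$. On the true code this circuit would output $Z$. Since it is monotone, its actual output is a subset of $Z$, with equality for at least one $K$. The union of the outputs is therefore $Z$.

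**Computing $P_j$ and $U_j$.** We have $v\in P_j$ exactly when $v$ is in the least minimizer of $h^j+A[v\in S]$. We have $v\in U_j$ exactly when $v$ is in the least minimizer of $h^j-(A+1)[v\in S]$. These minimizers have $\varepsilon_j\le A+1$, so the subroutine applies. This gives the diagonal bits of all the codes exactly.

**Computing the other bits.** Fix $K$ and $u\ne w$. Let $Z^+$ and $Z^-$ be the least minimizers over $\mathcal B_j$ of
$$\varepsilon_j(S)-a[u\in S]+(K+1)[w\in S],\tag{4}$$
for $a=K+A+2$ and $a=K-A$ respectively. Both have excess at most $a+K+1\le5K_0<B$.

The restriction to $\mathcal B_j$ is enforced by adding $B$ to $t_v$ for $v\in P_j$ and subtracting $B$ for $v\notin U_j$. The resulting $t$ is nondecreasing in the wires just computed. Thus the subroutine gives $Z^+$ and $Z^-$. Define
$$\tilde\alpha_{uw}=[u\in U_j]\wedge[w\in Z^+],\qquad\tilde\beta_{uw}=[w\in P_j]\vee[u\in Z^-].$$
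These bits are exact if $u\notin U_j$ or $w\in P_j$.

In the remaining case, let $\lambda$ be the least excess of a set in $\mathcal B_j$ that separates $u$ from $w$. The true bits are $\alpha_{uw}=[\lambda>K]$ and $\beta_{uw}=[\lambda\le K]$. The best separating set has value $\lambda-a$ in (4). Moreover, $\mathcal B_j$ contains sets $S_1\ni u$ and $S_0\not\ni w$ of excess at most $A$. There are four cases.

1. If $w\in Z^+$, then $Z^+$ has value at least $-A-1$. Hence $\lambda\ge K+1$.
2. If $w\notin Z^+$, then $u\in Z^+$, because $S_1$ has value at most $-1$. Hence $\lambda\le K+A+1$.
3. If $u\in Z^-$, then $w\notin Z^-$, because $S_0$ has value at most $A$ while sets containing $w$ have value at least $A+1$. Comparing with $S_0$ gives $\lambda\le K$.
4. If $u\notin Z^-$, then $Z^-$ has nonnegative value. Hence $\lambda\ge K-A$.

Cases 1 and 3 show that the computed bits never exceed the true ones. Cases 2 and 4 show that they are exact unless $K-A\le\lambda\le K+A+1$. Since $\lambda$ does not depend on $K$, each pair $(u,w)$ excludes at most $2A+2$ values of $K$. There are $K_0+1>m^2(2A+2)$ values, so $(*_j)$ holds.

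Finally, the subroutine with $j=0$ and $t=0$ returns $Z_h(\mathbf x)$. There are $J=O(N\log N)$ scales, and each uses polynomially many copies of the circuit of Lemma 2. ∎

**Corollary 1.** *Let $h$ have a decomposition of size $N$. Then there is $q\in\mathcal F^2$ with $N^{O(1)}$ AVs, including those of $h$, such that $Z_q(\mathbf x)\cap V=Z_h(\mathbf x)$ for all $\mathbf x$.*

*Proof.* Apply Theorem 1 to the circuit of Theorem 2, with a separate gate for each output. ∎

A function in $\mathcal F^3$ has a decomposition of size $O((n+m)^3)$ [5]. Hence the number of AVs needed to obtain an MBF in $\mathcal F^2$ or $\mathcal F^3$ is polynomially related to its monotone circuit size, up to a polynomial in $n$. Known circuit bounds now apply. For example, deciding whether an $r\times r$ bipartite graph has a perfect matching needs monotone circuits of size $2^{r^{1/3-o(1)}}$ [7].

**Corollary 2.** *Let $\mathbf x$ list the edges of an $r\times r$ bipartite graph. If the state of an AV of $h$ indicates whether there is a perfect matching, then every decomposition of $h$ has size at least $2^{r^{1/3-o(1)}}$.*

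This does not conflict with the usual reduction of matching to max-flow. There the input switches edges on and off, whereas here it fixes the labels of terminal nodes.

## 4 Lower bounds: Functions in $\mathcal F^4$ without a decomposition

Theorem 2 uses submodularity of each term. We now show that submodularity of a fourth order polynomial as a whole is not enough. The main task is to construct a nondecreasing cubic polynomial with a threshold that is hard for monotone circuits. Notation is local to this section.

### 4.1 A criterion for large circuits

The following lemma is Razborov's approximation method [19] in the form used by Cavalar, Kumar and Rossman [8]. We include the proof for the parameters we need.

**Lemma 3.** *There is a constant $c_0$ with the following property. Let $n\ge2$ and $w\ge1$, and let $Y\subseteq\{1,\dots,n\}$ contain each element independently with probability $\rho\le\frac12$. Let $X$ be a random set with*
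$$\Pr[T\subseteq X]\le\Big(\frac{\rho}{c_0w\log n}\Big)^{|T|}\qquad\text{whenever }|T|\le2w .$$
*A monotone circuit that always accepts $X$, and accepts $Y$ with probability at most $\frac12$, has at least $2^{w-1}$ gates.*

*Proof.* Put $\epsilon=n^{-5w}$ and $r=c_1\log(2w/\epsilon)/\rho$. For large $c_0$, the hypothesis gives $\Pr[T\subseteq X]\le(3r)^{-|T|}$.

We approximate each gate by a monotone DNF whose terms have size at most $w$, with at most $r^\ell$ terms of each size $\ell$. Inputs and constants already have this form. At a gate, first form the OR or AND of the two incoming DNFs. While some size $\ell\le2w$ has more than $r^\ell$ terms, apply Fact 3 and replace $\mathcal S$ by $K$. Then delete the terms of size greater than $w$.

A replacement can only enlarge the accepted set, and it changes the value on $Y$ with probability at most $\epsilon$. Each replacement reduces the number of terms, so there are at most $n^{4w}$ of them. Their total error on $Y$ is at most $2^{-w}$. Deletion can only shrink the accepted set, and it changes the value on $X$ with probability at most $\sum_{\ell>w}3^{-\ell}\le2^{-w}$.

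If the final DNF contains the empty term, it always accepts $Y$. Otherwise it accepts $X$ with probability at most $\sum_{\ell\ge1}3^{-\ell}=\frac12$. In either case the errors of the gates must add up to at least $\frac12$. ∎

### 4.2 Two distributions on labelings

Let $s$ be a sufficiently large integer, and put
$$c=s^8,\qquad t=16^s,\qquad\nu=t^{20s},\qquad\sigma=c/t,\qquad\theta=t/c^2 .$$
We will use the identities
$$t\theta\sigma^2=1,\qquad t\theta^2\sigma^3=1/c.\tag{5}$$

**Lemma 4.** *There are $\nu$ subsets of $\{1,\dots,t\}$ of size $c$, called blocks, such that:*

*(a) each set $R$ with $|R|\le4s$ lies in between $\frac14\nu\sigma^{|R|}$ and $2\nu\sigma^{|R|}$ blocks;*

*(b) any $\ell\le2^{s+1}$ blocks cover at least $\ell(c-42s)$ points.*

*Proof.* Choose the blocks independently and uniformly. A block contains $R$ with probability between $\frac12\sigma^{|R|}$ and $\sigma^{|R|}$. The expected count is at least $\frac12t^{16s}$, and there are at most $t^{5s}$ sets $R$. By Chebyshev's inequality, (a) holds with probability $1-o(1)$.

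For (b), expose the points of $\ell$ given blocks one at a time. Each point lies in an earlier block with conditional probability at most $2\ell c/t$. This happens at least $42s\ell$ times with probability at most
$$\binom{\ell c}{42s\ell}\Big(\frac{2\ell c}{t}\Big)^{42s\ell}\le\Big(\frac{2\ell c^2}{t}\Big)^{42s\ell}\le t^{-21s\ell}.$$
There are at most $t^{20s\ell}$ choices of the blocks, so (b) also holds with probability $1-o(1)$. ∎

Fix these blocks. We use one variable $x_{C,\phi}$ for each block $C$ and each sign pattern $\phi\in\{\pm1\}^C$. Thus $n=\nu2^c$ and $\log n=s^8+80s^2$.

**Definition 5.** The labeling $X$ is obtained by choosing $\xi\in\{\pm1\}^t$ uniformly and setting $x_{C,\phi}=[\phi=\xi|_C]$. The labeling $Y$ sets each variable to 1 independently with probability $\rho=L2^{-c}$, where $L=2^{44s}$.

So $X$ selects one pattern per block, consistently, while $Y$ selects about $L$ unrelated patterns per block. A set $T$ with two variables from the same block is never contained in $X$. For any other $T$ with $|T|\le2^{s+1}$, Lemma 4(b) gives
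$$\Pr[T\subseteq X]\le2^{-|T|(c-42s)}=(\rho\,4^{-s})^{|T|}.$$
Hence Lemma 3 applies with $w=2^s$.

### 4.3 A nondecreasing cubic polynomial

We distinguish $X$ from $Y$ by a signed count of triangles of blocks, similar in spirit to the statistic of [6]. The signs reinforce each other on $X$ and cancel on $Y$. This count is not nondecreasing, but each partial derivative is a sum of squares up to a small error. We absorb the error in a second signed count, which has a smaller error of its own, and continue in this way. After $s$ steps the error is small enough to be absorbed in an unsigned count.

Write $\phi^R=\prod_{p\in R}\phi_p$. For a set of points $J$ and $f\in\{\pm1\}^J$, put
$$\chi_f(\phi)=\prod_{p\in J}\big(1+\tfrac12f_p\phi_p\big).$$
Each factor is $\frac12$ or $\frac32$. For $R$ disjoint from $J$, define the linear forms
$$M_{J,f}(R)=\sum_{C\supseteq J\cup R}\ \sum_\phi\chi_f(\phi)\,\phi^R\,x_{C,\phi},\qquad W(R)=\sum_{C\supseteq R}\ \sum_\phi x_{C,\phi}.$$
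Since $\phi_p=(1+\frac12\phi_p)-(1-\frac12\phi_p)$, pairwise disjoint sets $J,O,R$ satisfy
$$M_{J,f}(O\cup R)=\sum_{f'\in\{\pm1\}^O}(f')^O\,M_{J\cup O,\,ff'}(R).\tag{6}$$
Here $ff'$ denotes the combined pattern on $J\cup O$.

For $a,b,e\in\{0,\dots,s\}$, define the symmetric coefficients
$$\tau(a,b,e)=\sum_{i=0}^s(1+[a=i])(1+[b=i])(1+[e=i]).$$
They satisfy $1\le\tau\le s+8$. For reals $u_0,\dots,u_s$ with sum $\Sigma$, and for every $e$,
$$\sum_{a,b}\tau(a,b,e)u_au_b=\sum_i(1+[e=i])(u_i+\Sigma)^2\ge\sum_i(u_i+\Sigma)^2\ge\sum_iu_i^2.\tag{7}$$

Let $I_j=\{\max(0,s-j),\dots,s\}$. For $0\le j<s$, the *signed count* is
$$P_j=\sum_{|J|=j}\sum_f\sum_{A,B,E}\tau(|A|,|B|,|E|)\,\theta^{|A|+|B|+|E|}M_{J,f}(A\cup B)\,M_{J,f}(A\cup E)\,M_{J,f}(B\cup E).$$
In this sum $J,A,B,E$ are pairwise disjoint, and $|A|,|B|,|E|\in I_j$.

For $s\le j<2s$, the *unsigned count* is
$$Q_j=\sum_{|J|=j}\sum_{A,B,E}\theta^{|A|+|B|+|E|}\,W(J\cup A\cup B)\,W(J\cup A\cup E)\,W(J\cup B\cup E).$$
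In this sum $J$, $A\cup B$ and $E$ are pairwise disjoint, and $|A|,|B|,|E|\le s$. The sets $A$ and $B$ may overlap.

With $\gamma=2s^4\theta^2$, our polynomial is
$$F=\sum_{j=0}^{s-1}\gamma^jP_j+3\sum_{j=s}^{2s-1}(7\gamma)^jQ_j .$$

**Lemma 5.** *Every partial derivative of $F$ is nonnegative on the nonnegative orthant.*

*Proof.* Fix a variable $x_{C,\phi}$ and write $\partial$ for the derivative with respect to it. For $J\subseteq C$ and $E$ disjoint from $J$, put
$$u_a(J,f,E)=\theta^a\sum_{\substack{A\subseteq C\setminus(J\cup E)\\|A|=a}}\phi^AM_{J,f}(A\cup E).$$
For $0\le j<2s$, define the nonnegative quantity
$$D_j=\sum_{\substack{J\subseteq C\\|J|=j}}\ \sum_f\chi_f(\phi)\sum_{\substack{E\cap J=\emptyset\\|E|\in I_j}}\theta^{|E|}\sum_{a\in I_j}u_a(J,f,E)^2 .$$

**Signed counts.** Let $j<s$. By symmetry, $\frac13\partial P_j$ is obtained by differentiating only the factor $M_{J,f}(A\cup B)$. This replaces that factor by $\chi_f(\phi)\phi^A\phi^B$ and restricts the sum to $J,A,B\subseteq C$. We remove the condition that $A$ and $B$ are disjoint by using
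$$[A\cap B=\emptyset]=\sum_{O\subseteq A\cap B}(-1)^{|O|}.$$
With $J,f,E$ ranging as in $D_j$, the result is
$$\tfrac13\partial P_j=\sum_{J,f,E}\chi_f(\phi)\,\theta^{|E|}\sum_{O\subseteq C\setminus(J\cup E)}(-1)^{|O|}\sum_{a,b\in I_j}\tau(a,b,|E|)\,u_a^Ou_b^O.\tag{8}$$
Here $u_a^O$ is the sum defining $u_a(J,f,E)$, restricted to $A\supseteq O$. By (7), the terms with $O=\emptyset$ contribute at least $D_j$.

Now let $|O|=k\ge1$. Then $u_a^O=0$ for $a<k$. For $a\ge k$, equation (6) gives
$$u_a^O=\theta^k\phi^O\sum_{f'}(f')^O\,u_{a-k}(J\cup O,ff',E).$$
Both $a-k$ and $|E|$ belong to $I_{j+k}$. Two applications of the Cauchy–Schwarz inequality yield
$$\Big|\sum_{a,b\in I_j}\tau(a,b,|E|)\,u_a^Ou_b^O\Big|\le(s+8)(s+1)\,2^k\theta^{2k}\sum_{f'}\sum_{a\in I_{j+k}}u_a(J\cup O,ff',E)^2 .$$
We have $\chi_f(\phi)\le2^k\chi_{ff'}(\phi)$. A given set arises as $J\cup O$ in $\binom{j+k}{k}\le(2s)^k$ ways. So the terms of (8) with $|O|=k$ have total absolute value at most
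$$(s+8)(s+1)(8s\theta^2)^kD_{j+k}\le(\gamma/2)^kD_{j+k}.$$
It follows that
$$\tfrac13\gamma^j\,\partial P_j\ge\gamma^jD_j-\sum_{k=1}^s2^{-k}\gamma^{j+k}D_{j+k}.$$
Summing over $j<s$ and using $\sum_k2^{-k}\le1$, we obtain
$$\sum_{j=0}^{s-1}\gamma^j\,\partial P_j\ge-3\sum_{j=s}^{2s-1}\gamma^jD_j.\tag{9}$$

**Unsigned counts.** Let $j\ge s$. On the orthant, $|M_{J,f}(R)|\le(3/2)^jW(J\cup R)$. Also $\chi_f(\phi)\le(3/2)^j$, and there are $2^j$ patterns $f$. Expanding the squares in $D_j$ gives
$$D_j\le7^j\sum\theta^{|A|+|B|+|E|}\,W(J\cup A\cup E)\,W(J\cup B\cup E),$$
where the sum is over the tuples in $Q_j$ with $J\cup A\cup B\subseteq C$. This sum is the part of $\partial Q_j$ that comes from the first factor. The other two parts are nonnegative, so $D_j\le7^j\,\partial Q_j$. Together with (9), this gives $\partial F\ge0$. ∎

**Lemma 6.** *Let $\vartheta=2^{-7}(2s)^{-3s}\nu^3$. Then $F(X)>\vartheta$ always, and $F(Y)<\vartheta$ with probability $1-o(1)$.*

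*Proof.* On $X$ we have $M_{J,f}(R)=\chi_f(\xi)\,\xi^R\,W(J\cup R)$. The three signs in each summand of $P_j$ multiply to 1, so all summands of $F$ are nonnegative. The count $P_0$ has at least $(t/2s)^{3s}$ summands. By Lemma 4(a) and (5),
$$F(X)\ge P_0(X)\ge\Big(\frac{t}{2s}\Big)^{3s}\theta^{3s}\Big(\frac{\nu\sigma^{2s}}{4}\Big)^3=2\vartheta .$$

On $Y$, we claim that with probability $1-o(1)$,
$$W(R)\le4L\nu\sigma^{|R|}\quad\text{for all }|R|\le4s,$$
$$|M_{J,f}(R)|\le s^{-2s}\nu\sigma^{|J|+|R|}\quad\text{for all }|J|<s,\ f,\text{ and }1\le|R|\le2s .$$
The mean and variance of $W(R)$ are at most $2L\nu\sigma^{|R|}$. The mean of $M_{J,f}(R)$ is zero, because $R$ is nonempty and disjoint from $J$. Its variance is at most $2^{O(s)}\nu\sigma^{|J|+|R|}$. By Chebyshev's inequality, each of the at most $t^{5s}$ bounds fails with probability at most $t^{-15s}$. This proves the claim.

Assume these bounds. Group the summands of each count by the sizes of their sets, and use (5). After including $t$ choices for each point, a point of $J$ contributes a factor $t\gamma\sigma^3=2s^{-4}$. A point of $A\cap B$ contributes $1/c\le1$, and every other point contributes $t\theta\sigma^2=1$. In $P_j$ the sets $A,B,E$ are nonempty because $j<s$, so the second bound applies to all three factors. Therefore
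$$\gamma^j|P_j(Y)|\le(s+8)(s+1)^3\,(4s^{-4})^j\,s^{-6s}\nu^3\qquad(j<s),$$
$$(7\gamma)^jQ_j(Y)\le(s+1)^4\,(14s^{-4})^j\,(4L\nu)^3\qquad(j\ge s).$$
Thus $F(Y)\le2^{O(s)}s^{-4s}\nu^3$, which is less than $\vartheta$ for large $s$. ∎

### 4.4 The fourth order function

**Theorem 3.** *For all large $n$ there is $h(\mathbf x,z)\in\mathcal F^4$, with $\mathbf x\in\mathbb B^n$ and a single AV $z$, whose state needs monotone circuits of size $2^{2^{\Omega((\log n)^{1/8})}}$. The function $h$ can be chosen in $\mathcal F^4_2$.*

*Proof.* Take the largest $s$ with $s^8+80s^2\le\log n$, and leave any surplus variables unused. Define
$$h(\mathbf x,z)=z\,\big(\vartheta-F(\mathbf x)\big)-\Lambda\sum_{i<i'}x_ix_{i'}.$$
This function has order at most four. Its second difference in $z$ and any $x_i$ is nonpositive by Lemma 5. Its other second differences are nonpositive when $\Lambda$ is large. Hence $h\in\mathcal F^4$.

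The state of $z$ is $[F(\mathbf x)>\vartheta]$. By Lemmas 6 and 3, it needs at least $2^{2^s-1}$ gates.

It remains to show that $h\in\mathcal F^4_2$ for large $\Lambda$. Let $g$ be any MBF. Theorem 1 gives an integer-valued $q(\mathbf x,\mathbf y)\in\mathcal F^2$ whose unique minimizer has $y_{\rm out}=g(\mathbf x)$. Then
$$\min_{\mathbf y}\big(2q-z\,y_{\rm out}\big)=2\min_{\mathbf y}q-z\,g(\mathbf x).$$
By Fact 2, $F$ is a constant plus a nonnegative combination of MBFs. So $z(\vartheta-F(\mathbf x))+H(\mathbf x)$ can be transformed to $\mathcal F^2$, for some function $H$ of $\mathbf x$ alone.

We finally transform $-H-\Lambda\sum x_ix_{i'}$, one monomial of $H$ at a time. For $|T|\ge2$, both
$$-\prod_{i\in T}x_i\qquad\text{and}\qquad\prod_{i\in T}x_i-\sum_{i<i',\ i,i'\in T}x_ix_{i'}$$
are concave functions of $k=\sum_{i\in T}x_i$. Each is therefore an affine function plus a nonnegative combination of terms $\min_{y\in\mathbb B}y(a-k)$, and $y(a-k)\in\mathcal F^2$. For large $\Lambda$ the remaining bilinear coefficients are nonpositive. ∎

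**Corollary 3.** *Let $h$ be as in Theorem 3, and suppose that $h(\mathbf x,z)=\min_{\mathbf y}h'(\mathbf x,z,\mathbf y)$. Then every decomposition of $h'$ has size $2^{2^{\Omega((\log n)^{1/8})}}$. The same holds if we only require that some AV of $h'$ has the same state as $z$.*

*Proof.* In both cases some AV of $h'$ has the state $[F(\mathbf x)>\vartheta]$. Apply Theorems 2 and 3. ∎

## 5 Discussion and open problems

Table 1 collects the bounds. For sums of submodular terms, raising the order gives no more than a polynomial advantage in producing states. For submodular polynomials that come without a decomposition, order four already gives more than a quasi-polynomial advantage.

| Energy | Monotone circuit size of a state | Source |
|---|---|---|
| $\mathcal F^2$, one AV | $n^{O(1)}$ | [2] |
| $\mathcal F^2$ or $\mathcal F^3$, $m$ AVs | $(n+m)^{O(1)}$ | Theorem 2 |
| Any order, decomposition of size $N$ | $N^{O(1)}$ | Theorem 2 |
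| $\mathcal F^4$, one AV | can be $2^{2^{\Omega((\log n)^{1/8})}}$ | Theorem 3 |

*Table 1. Complexity of the state of an auxiliary variable.*

The exponential dependence of $N$ on the number of variables in a term cannot be avoided. For large $\Lambda$, the single term $z(1-2g(\mathbf x))-\Lambda\sum x_ix_{i'}$ realizes an arbitrary MBF $g$, and most MBFs need circuits of exponential size.

Corollary 1 applies to an entire energy. Since it does not preserve costs, it cannot be applied to the terms separately. We have not optimized its exponent and do not claim that it gives a practical solver. A small exponent for grid energies would be of interest.

We do not know whether the bound in Theorem 3 can be raised to $2^{n^{\Omega(1)}}$. We also do not know whether functions in $\mathcal F^4$ with polynomially many AVs can produce every MBF that is computable in polynomial time.
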